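# A SHORT PROOF OF THE CONVERGENCE RATE OF STOCHASTIC MESH WITH AVERAGE WEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic mesh with average weight estimates portfolio risk from $n$ outer scenarios and $m$ shared inner paths. Feng, Liu, and Zhang (2022) stated that its mean squared error (MSE) is $\mathcal O(m^{-1}+n^{-1})$ for smooth, hockey-stick and indicator risk functions. We give a short proof of this rate under finite fourth moments of the likelihood ratio and of the average-weighted payoff. Second moments suffice for the hockey-stick function. The indicator function also needs a margin condition, which follows from their first density assumption. For smooth functions, this is the original theorem with fewer hypotheses. For the other two functions, the original statement omits the two moment conditions. Counterexamples show that it is false as printed and that neither condition can be dropped.

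## 1 INTRODUCTION

Measuring the risk of a derivative portfolio is a nested problem. Market scenarios are simulated up to a risk horizon, and the portfolio is then revalued in each scenario by a further simulation. When every scenario has its own inner paths, the MSE decays at the rate $k^{-2/3}$ in the budget $k$ (Gordy and Juneja 2010). Faster rates have been obtained by allocating inner paths adaptively (Broadie et al. 2011; Giles and Haji-Ali 2019) and by randomizing their number (Liang et al. 2026).

A second group of methods shares information across scenarios, through regression (Broadie et al. 2015), kernel smoothing (Hong et al. 2017) or likelihood ratios. Zhang et al. (2017) and Zhang et al. (2022) reweighted one set of inner paths by exact likelihood ratios and obtained an MSE of order $m^{-1}+n^{-1}$. Feng, Liu, and Zhang (2022), hereafter FLZ, used instead the average weight of Broadie and Glasserman (2004), whose denominator is estimated from the outer scenarios. Their Theorem 1 asserts the same rate. They omit its proof, and we know of no later one. The closest complete argument is that of Zhang et al. (2022) for exact weights. It treats bias and variance separately, expands the risk function, and handles the indicator by smoothing and additional assumptions.

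In this paper, we obtain the rate from three short lemmas. The proof needs no separate bias analysis, no smoothing, no derivatives of densities and no joint density for two scenarios. For smooth risk functions, it uses only the two fourth-moment conditions that FLZ impose in that case. For the hockey-stick and indicator functions, FLZ's theorem cannot be proved as printed, because we exhibit counterexamples. We prove these cases after restoring the same two conditions, which are also the hypotheses of Lemma 2(ii) in FLZ. Apart from these, the hockey-stick case needs nothing, and the indicator case needs only a margin condition implied by their Assumption 1.

Several ingredients are borrowed. The stability of inverse moments of sample means is known; see, e.g., Daudel and Roueff (2024, Proposition 5). Truncating weights, or separating the event that a denominator is small, is standard in importance sampling (Ionides 2008; Cardoso et al. 2022). Giles and Haji-Ali (2019) control an indicator through a bounded density and conditional moments. Our Lemma 3 is a sample version of the margin inequality of classification theory (Tsybakov 2004; Audibert and Tsybakov 2007).

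Sections 2 and 3 describe the problem and the estimator. Section 4 establishes the rate, Section 5 gives the counterexamples, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 PROBLEM FORMULATION

Let $S_0,\dots,S_N$ be a Markov chain of market variables with $S_0$ constant, and let $\tau$ be the risk horizon, $1\le\tau<N$. A *scenario* $x$ is a value of $(S_1,\dots,S_\tau)$, and an *inner path* $y$ is a value of $(S_{\tau+1},\dots,S_N)$. The discounted loss along $(x,y)$ is $h(x,y)$, so path-dependent instruments are allowed. Let $L(x)$ be the conditional expectation of this loss given the scenario $x$. For a random scenario $X$, the quantity to be estimated is

$$\alpha=\mathbb E\,g(L(X)).$$

We consider three kinds of risk function $g$:

- *smooth*: twice differentiable with a bounded second derivative;
- *hockey-stick*: $g(u)=(u-y_0)^+$;
- *indicator*: $g(u)=1_{\{u\ge y_0\}}$ or $g(u)=1_{\{u>y_0\}}$.

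Here $y_0$ is a fixed threshold.

## 3 STOCHASTIC MESH METHOD WITH AVERAGE WEIGHT

Let $X_1,X_2,\dots$ be i.i.d. scenarios. Write $f_\tau(x,y)$ for the transition density from the last state of $x$ to the first state of $y$, and $f_{\tau+1}(y)=\mathbb E f_\tau(X_1,y)$ for the corresponding marginal density. Let $Y,Y_1,Y_2,\dots$ be i.i.d. inner paths started from this marginal, independent of the scenarios. Define

$$w(x,y)=\frac{f_\tau(x,y)}{f_{\tau+1}(y)},\qquad \xi(x,y)=h(x,y)\,w(x,y).$$

Then

$$\mathbb E[w(X_1,Y)\mid Y]=1,\qquad \mathbb E[\xi(X_1,Y)\mid X_1]=L(X_1).\tag{1}$$

For $m\ge1$ and $n\ge2$, the estimators of $L_i=L(X_i)$ and $\alpha$ are

$$\bar L_i=\frac1m\sum_{j=1}^m h(X_i,Y_j)\,\frac{f_\tau(X_i,Y_j)}{\frac1{n-1}\sum_{l\le n,\,l\ne i}f_\tau(X_l,Y_j)},\qquad \bar\alpha_{m,n}=\frac1n\sum_{i=1}^n g(\bar L_i).$$

The denominators must be positive almost surely for these to be defined, which amounts to $w(X_1,Y)>0$ almost surely.

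The pairs $(L_i,\bar L_i)$ are identically distributed, so we concentrate on $i=1$. Abbreviate $w=w(X_1,Y)$, $\xi=\xi(X_1,Y)$ and $L=L_1$, and put

$$W_r=\frac1r\sum_{l=2}^{r+1}w(X_l,Y),\qquad W=W_{n-1}.$$

A superscript $(j)$ means that $Y$ is replaced by $Y_j$. In this notation,

$$\bar L_1=\frac1m\sum_{j=1}^m\frac{\xi^{(j)}}{W^{(j)}}.$$

We write $\mathbb E_Y$ for expectation over $Y$ with all scenarios held fixed, and $\|\cdot\|_p$ for the $\mathscr L^p$ norm. Finally, let

$$\Delta=\bar L_1-L,\qquad D=|L-y_0|,\qquad \varepsilon=m^{-1/2}+n^{-1/2}.$$

The letter $C$ denotes finite constants that do not depend on $m$ or $n$.

## 4 ANALYSIS

We first bound the error of the loss estimator and then pass to the risk estimator. Two conditions are used.

**Condition $\mathrm M_p$.** $\mathbb E\,w^p<\infty$, and $\mathbb E|\xi/W_{n_0-1}|^p<\infty$ for some $n_0\ge2$.

In the notation of FLZ, $\mathrm M_4$ reads $\mathbb E[w_{lj}^4]<\infty$ and $\mathbb E[h^4\bar w_{n,ij}^4]<\infty$. We need the latter at only one sample size $n_0$. If it is assumed for every $n\ge2$, take $n_0=2$.

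**Margin condition.** There is a constant $K$ such that

$$\mathbb E\big[(1+|\xi|^3)\,1_{\{D\le t\}}\big]\le Kt\qquad\text{for }0<t\le1.\tag{2}$$

Assumption 1 of FLZ, recalled in Appendix A.1, implies (2). Indeed, at $m=1$ it says that $(L,\xi-L)$ has a density bounded by $\bar p_{0,1}(z)$. The left side of (2) is therefore at most

$$2t\int\big(1+(1+|y_0|+|z|)^3\big)\,\bar p_{0,1}(z)\,dz,$$

and the integral is finite by the same assumption.

### 4.1 Analysis for $\bar L_i$

**Lemma 1** If $\mathrm M_p$ holds for some $p\ge2$, then $\|L\|_p\le\|\xi\|_p<\infty$, and $\|\Delta\|_p\le C\varepsilon$ for all $m\ge1$ and $n\ge n_0$.

The obstacle is that the factors $1-W$ and $1/W$ in $1/W-1$ are dependent. The proof splits the scenarios into two halves and takes one factor from each half. No moment beyond the $p$th is then needed.

For the indicator function, what matters is whether the error can carry the loss across the threshold.

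**Lemma 2** If $\mathrm M_4$ and (2) hold, then $\mathbb E\big[D\,1_{\{D\le|\Delta|\}}\big]\le C\varepsilon^2$ for all $m\ge1$ and $n\ge n_0$.

### 4.2 Analysis for $\bar\alpha_{m,n}$

The estimates $\bar L_1,\dots,\bar L_n$ share their inner paths and most of their denominators. The next lemma makes it unnecessary to study this dependence.

**Lemma 3** Let $D_1,\dots,D_n$ be i.i.d. and nonnegative, with $\mathbb P(D_1\le t)\le Kt$ for all $t>0$. Let $I_1,\dots,I_n$ be any $\{0,1\}$-valued random variables on the same probability space. Then

$$\mathbb E\Big[\Big(\frac1n\sum_{i=1}^nI_i\Big)^2\Big]\le\frac{4K}{n}\sum_{i=1}^n\mathbb E[D_iI_i]+\frac5{2n}.$$

**Theorem 1** Suppose that one of the following holds:

1. $g$ is smooth and $\mathrm M_4$ holds;
2. $g$ is a hockey-stick function and $\mathrm M_2$ holds;
3. $g$ is an indicator function, $\mathrm M_4$ holds, and either Assumption 1 or the weaker condition (2) holds.

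Then, for all $m\ge1$ and $n\ge n_0$,

$$\mathrm{MSE}(\bar\alpha_{m,n})\le C\,(m^{-1}+n^{-1}).$$

In particular, $\mathrm{MSE}(\bar\alpha_{n,n})=\mathcal O(n^{-1})$.

*Proof.* In each case $\|g(L)\|_2<\infty$, by Lemma 1 and the growth of $g$. Since the $g(L_i)$ are i.i.d. with mean $\alpha$,

$$\|\bar\alpha_{m,n}-\alpha\|_2\le\|\Gamma\|_2+n^{-1/2}\|g(L)\|_2,\qquad \Gamma=\frac1n\sum_{i=1}^n|g(\bar L_i)-g(L_i)|.$$

It remains to show that $\|\Gamma\|_2\le C\varepsilon$. Note that $\|\Gamma\|_2\le\|g(\bar L_1)-g(L)\|_2$.

In case 1, $|g'(u)|\le C(1+|u|)$. The mean value theorem, the Cauchy–Schwarz inequality and Lemma 1 give

$$\|\Gamma\|_2\le C\,\big\|1+|L|+|\Delta|\big\|_4\,\|\Delta\|_4\le C\varepsilon.$$

In case 2, $g$ is 1-Lipschitz, so $\|\Gamma\|_2\le\|\Delta\|_2\le C\varepsilon$.

In case 3, put $D_i=|L_i-y_0|$ and $I_i=1_{\{D_i\le|\bar L_i-L_i|\}}$. Then $|g(\bar L_i)-g(L_i)|\le I_i$. By (2), $\mathbb P(D\le t)\le\max(K,1)\,t$ for all $t>0$. Lemmas 3 and 2 give

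$$\mathbb E\,\Gamma^2\le C\,\mathbb E[D_1I_1]+\frac5{2n}\le C\varepsilon^2.\qquad\square$$

To compare, Theorem 1 of FLZ assumes in all three cases that Assumption 1 holds and that

$$\mathbb E\big[(g'(L)\,\xi)^2\big]<\infty,\qquad \mathbb E\big[(g'(L)\,\xi\,W^{-3})^2\big]<\infty.\tag{3}$$

It adds $\mathrm M_4$ in case 1, and Assumption 2 in cases 2 and 3. Our proof never uses (3) or Assumption 2, and it uses Assumption 1 only in case 3. Thus case 1 above contains theirs. Cases 2 and 3 carry moment conditions that their statement lacks, and Section 5 shows why.

Lemma 3 also shortens the analysis of exact weights. Let $\widetilde Z_m$ be the scaled error of the exact-weight estimator, as in Appendix A.1. Assumption 1 gives $\mathbb P(D\le t)\le Ct$ and

$$\mathbb E\big[D\,1_{\{D\le|\widetilde Z_m|/\sqrt m\}}\big]\le\frac1m\int z^2\,\bar p_{0,m}(z)\,dz\le\frac Cm.$$

Hence, for the indicator function, the estimator of Zhang et al. (2022) has MSE $\mathcal O(m^{-1}+n^{-1})$ under Assumption 1 alone.

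## 5 COUNTEREXAMPLES

Assumptions 1 and 2 concern exact weights, and they do not control the random denominator $W$. Condition (3) does not repair this in cases 2 and 3. There $g'$ is the almost-everywhere derivative, and it vanishes below the threshold.

**Proposition 1** Let $g(u)=u^+$ or $g(u)=1_{\{u\ge0\}}$. Each of the following occurs in a model satisfying Assumption 1, Assumption 2 and (3).

(a) $|\xi/W|\le12$ for all $n$, yet $\mathrm{MSE}(\bar\alpha_{n,n})\ge c\,n^{-1/2}$ for some $c>0$ and all large $n$.

(b) $w\le2$, yet $\liminf_{m\to\infty}\mathrm{MSE}(\bar\alpha_{m,n})\ge1$ for every $n\ge2$.

So cases 2 and 3 of FLZ's theorem are false as printed. They remain false if only one of the two parts of $\mathrm M_4$ is added.

*Proof.* Take $\tau=1$ and $N=2$. Let $X=(\Lambda,V,U)$ and $Y=(G,H)$ have independent coordinates. (An unused third coordinate may be appended to $Y$ to match dimensions.) Here $\Lambda$ has a smooth density $\varphi$ supported in $[-1,1]$, $V$ and $U$ are uniform on $(0,1)$, and $G$ and $H$ are uniform on $(-1,1)$. Set

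$$\xi(X,Y)=\Lambda+VG+4\,\mathrm{sgn}(H).$$

Then $L(X)=\Lambda$, $|\xi|\le6$, and $\xi\ge2$ when $H>0$.

In both models, $w$ is a positive function of $(U,H)$ that equals 1 when $H<0$ and has mean 1 in each variable separately. Taking the transition density to be $w$ times the density of $Y$, and $h=\xi/w$, gives a model of the form in Section 3.

We have

$$\widetilde Z_m(X_i)=m^{-1/2}\sum_{j=1}^m\big(V_iG_j+4\,\mathrm{sgn}(H_j)\big).$$

The pair $(\widetilde Z_m(X_1),\widetilde Z_m(X_2))$ is independent of $(L_1,L_2)$, and its fourth moments are bounded in $m$. It has a density, because given the inner paths it is almost surely an invertible affine image of $(V_1,V_2)$. The densities in Assumptions 1 and 2 are therefore products of one or two copies of $\varphi$ with a density in the $z$ variables. Both assumptions follow.

(a) Choose $\varphi$ with $\varphi(0)>0$. For $k\ge1$, let $J_k=((k+1)^{-1/4},k^{-1/4}]$ and

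$$w=\frac12+\frac{1_{\{U\in J_k\}}}{2|J_k|}\qquad\text{when }H\in J_k.$$

Then $W\ge1/2$, so $|\xi/W|\le12$ and (3) holds. Since $\mathbb E_YW=1$,

$$d:=\mathbb E_Y[1/W-1]=\mathbb E_Y[(1-W)^2/W].$$

At most $n-1$ of the intervals contain one of $U_2,\dots,U_n$. The lengths $|J_k|$ decrease, so the other intervals have total length at least $n^{-1/4}$. When $H$ lies in one of them, $W=1/2$. Hence $d\ge\delta:=n^{-1/4}/4$. Because $W=1$ when $H<0$,

$$\mathbb E_Y[\xi/W]=L(1+d)+4d\ge L+3\delta.$$

For $m=n$, Chebyshev's inequality given the scenarios yields

$$\mathbb P(\bar L_1<L+2\delta)\le\frac{144}{n\delta^2}=\mathcal O(n^{-1/2}).$$

Now $g$ is nonnegative and nondecreasing, $g(L+2\delta)\le2$, and $\varphi(0)>0$. Thus, for some $c'>0$ and all large $n$,

$$\mathbb E\,\bar\alpha_{n,n}\ge\mathbb E\,g(L+2\delta)-\mathcal O(n^{-1/2})\ge\alpha+c'n^{-1/4}.$$

The MSE is at least the squared bias, which proves (a).

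(b) Choose $\varphi$ supported in $[-1,0]$. Then $\alpha=0$ and $g'(L)=0$ almost surely, so (3) holds. Partition $(0,1)$ into intervals $J_k^+$ and $J_k^-$ of length $2^{-k-1}$ each, $k\ge1$. Let $\rho_k(U)\in\{-1,1\}$ be the independent fair signs given by the binary digits of $U$, and set

$$w=1\pm(1-2^{-k})\rho_k(U)\qquad\text{when }H\in J_k^\pm.$$

Fix $n$. Almost surely, $\rho_k(U_2)=\dots=\rho_k(U_n)=1$ for infinitely many $k$. For each such $k$, we have $W=2^{-k}$ on $\{H\in J_k^-\}$, an event of probability $2^{-k-2}$. Thus $\mathbb E_Y[\xi/W]=+\infty$, while $\xi/W\ge-6$. By the strong law of large numbers and symmetry, every $\bar L_i$ tends to $+\infty$ almost surely as $m\to\infty$. Hence $\liminf_m\bar\alpha_{m,n}\ge1$ almost surely, and Fatou's lemma proves (b). $\square$

## 6 CONCLUSIONS

The average-weight estimator has MSE $\mathcal O(m^{-1}+n^{-1})$ under two moment conditions, together with a margin condition when the risk function is an indicator. One moment bound on the loss estimator settles the smooth and hockey-stick cases. For the indicator, a counting inequality reduces the problem to a single scenario. The hockey-stick and indicator cases of the original theorem must be amended to include moment conditions on both the likelihood ratio and the average-weighted payoff.

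## A APPENDICES

### A.1 Assumptions

We recall the two assumptions of FLZ. Let $L_m(x)=m^{-1}\sum_{j=1}^m\xi(x,Y_j)$ be the exact-weight estimator, and let $\widetilde Z_m(x)=\sqrt m\,(L_m(x)-L(x))$. (In this subsection the subscript $m$ is a sample size.)

**Assumption 1** For every $m\ge1$, the pair $(L(X_1),\widetilde Z_m(X_1))$ has a density $p_m(\ell,z)$ that is twice differentiable in $\ell$. It satisfies $p_m\le\bar p_{0,m}(z)$ and $|\partial_\ell p_m|\le\bar p_{1,m}(z)$, where

$$\sup_m\int|z|^r\,\bar p_{v,m}(z)\,dz<\infty\qquad(v=0,1;\ 0\le r\le3).$$

**Assumption 2** For every $m\ge1$, the vector $(L(X_1),L(X_2),\widetilde Z_m(X_1),\widetilde Z_m(X_2))$ has a density $q_m(\ell_1,\ell_2,z_1,z_2)$ with partial derivatives in $\ell_1$ and $\ell_2$. It satisfies $q_m\le\bar q_{0,m}(z_1,z_2)$ and $|\partial_{\ell_u}q_m|\le\bar q_{1,m}(z_1,z_2)$ for $u=1,2$, where

$$\sup_m\iint|z_1|^{r_1}|z_2|^{r_2}\,\bar q_{v,m}\,dz_1\,dz_2<\infty\qquad(v=0,1;\ r_1,r_2\ge0,\ r_1+r_2\le3).$$

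### A.2 Proof of Lemma 1

We use the following form of the inequality of Marcinkiewicz and Zygmund (1937); see also Domke and Sheldon (2018, Lemma 6). For $p\ge2$, there is a constant $c_p$ such that i.i.d. variables $\zeta_1,\dots,\zeta_r$ with finite $p$th moment satisfy

$$\mathbb E\Big|\frac1r\sum_{j=1}^r\zeta_j-\mathbb E\zeta_1\Big|^p\le c_p\,r^{-p/2}\,\mathbb E|\zeta_1|^p.\tag{4}$$

Applying (4) conditionally on $Y$, and using (1), gives

$$\|W_r-1\|_p\le Cr^{-1/2}.\tag{5}$$

Let $r_0=n_0-1$. For $r\ge r_0$, $W_r$ is the mean of its sub-averages of size $r_0$. Each of these has, jointly with $\xi$, the law of $W_{r_0}$. Also $\mathbb E[W_r\mid X_1,Y]=1$. Since $u\mapsto u^{-p}$ is convex, Jensen's inequality gives

$$\|L\|_p\le\|\xi\|_p\le\|\xi/W_r\|_p\le\|\xi/W_{r_0}\|_p<\infty\qquad(r\ge r_0).\tag{6}$$

Now write

$$\Delta=\big(\bar L_1-\mathbb E_Y[\xi/W]\big)+\mathbb E_Y[\xi\,(1/W-1)].$$

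By (4), applied conditionally on the scenarios, and by (6), the first term has $\mathscr L^p$ norm at most $Cm^{-1/2}$. The second term has bounded norm by (6). In showing that this norm is at most $Cn^{-1/2}$, we may therefore assume $n-1\ge2r_0$.

Split $X_2,\dots,X_n$ into two groups whose sizes differ by at most one. Let $A$ and $B$ be the averages of $w(X_l,Y)$ over the two groups. Each group has at least $\max\{r_0,(n-1)/3\}$ members. Thus $W\ge A/3$, $W\ge B/3$, and

$$\Big|\frac1W-1\Big|\le\frac{|A-1|+|B-1|}{W}\le\frac{3|A-1|}{B}+\frac{3|B-1|}{A}.$$

By Hölder's inequality and $p\ge2$,

$$\Big(\mathbb E_Y\frac{|\xi|\,|A-1|}{B}\Big)^p\le\mathbb E_Y|\xi/B|^p\cdot\mathbb E_Y|A-1|^p.$$

The two factors on the right depend on disjoint sets of scenarios, so they are independent. By (6) and (5), their product has mean at most $Cn^{-p/2}$. The same holds with $A$ and $B$ exchanged. $\square$

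### A.3 Proof of Lemma 2

By (6), $\mathbb E|\xi|^3<\infty$, so after enlarging $K$ we may use (2) for all $t>0$. Let $\phi(u)=\min(1/u,2)$. For $u>0$,

$$|\phi(u)-1|\le2|u-1|,\qquad 0\le\frac1u-\phi(u)=\frac{(1-2u)^+}{u}\le\frac{(1-u)^2}{u}.$$

Write $\Delta=Q+R$, where

$$Q=\frac1m\sum_{j=1}^m\xi^{(j)}\phi(W^{(j)})-L$$

is the error with truncated weights. By (5) and (6), the remainder satisfies

$$\mathbb E|R|\le\mathbb E\big[|\xi/W|\,(1-W)^2\big]\le\|\xi/W\|_2\,\|W-1\|_4^2\le C/n.\tag{7}$$

Given the scenarios, $Q$ is a centered sample mean plus $\mathbb E_Y[\xi(\phi(W)-1)]$. Hence (4) and Hölder's inequality give

$$\mathbb E\big[|Q|^3\mid X_1,\dots,X_n\big]\le C\,\mathbb E_Y|\xi|^3\,\big(m^{-3/2}+\mathbb E_Y|W-1|^3\big).$$

The last factor is independent of $X_1$, so by (5),

$$\mathbb E\big[|Q|^3\mid X_1\big]\le C\varepsilon^3\,\mathbb E_Y|\xi|^3.\tag{8}$$

If $D\le|\Delta|$, then $D\le2|R|$ or $D\le2|Q|$. Therefore

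$$D\,1_{\{D\le|\Delta|\}}\le2|R|+\varepsilon\,1_{\{D\le\varepsilon\}}+8\,|Q|^3D^{-2}\,1_{\{D>\varepsilon\}}.$$

The first two terms have mean at most $C\varepsilon^2$, by (7) and (2). Since $D$ is a function of $X_1$, (8) and (2) bound the mean of the third by

$$C\varepsilon^3\,\mathbb E\big[|\xi|^3D^{-2}1_{\{D>\varepsilon\}}\big]\le C\varepsilon^3\int_\varepsilon^\infty2t^{-3}\,\mathbb E\big[|\xi|^31_{\{D\le t\}}\big]\,dt\le2CK\varepsilon^2.\qquad\square$$

### A.4 Proof of Lemma 3

Let $\nu_i=\#\{l\ne i:D_l\le D_i\}$. Since $I_iI_l\le I_i1_{\{D_l\le D_i\}}+I_l1_{\{D_i\le D_l\}}$,

$$\Big(\sum_{i=1}^nI_i\Big)^2\le2\sum_{i=1}^nI_i\,(1+\nu_i).$$

Given $D_i$, the count $\nu_i$ is binomial, with mean $\lambda_i\le nKD_i$ and variance at most $\lambda_i$. Expanding $(\nu_i-3\lambda_i)^2\ge0$ gives

$$\nu_i\le2\lambda_i+\frac{(\nu_i-\lambda_i)^2}{4\lambda_i},$$

where the fraction is read as zero if $\lambda_i=0$. The fraction is nonnegative and has mean at most $1/4$. Hence

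$$\mathbb E[I_i(1+\nu_i)]\le2nK\,\mathbb E[D_iI_i]+\tfrac54.$$

Summing over $i$ and multiplying by $2/n^2$ completes the proof. $\square$

## REFERENCES

Audibert, J.-Y., and A. B. Tsybakov. 2007. "Fast Learning Rates for Plug-in Classifiers". *The Annals of Statistics* 35(2):608–633.

Broadie, M., Y. Du, and C. C. Moallemi. 2011. "Efficient Risk Estimation via Nested Sequential Simulation". *Management Science* 57(6):1172–1194.

Broadie, M., Y. Du, and C. C. Moallemi. 2015. "Risk Estimation via Regression". *Operations Research* 63(5):1077–1097.

Broadie, M., and P. Glasserman. 2004. "A Stochastic Mesh Method for Pricing High-Dimensional American Options". *Journal of Computational Finance* 7:35–72.

Cardoso, G., S. Samsonov, A. Thin, E. Moulines, and J. Olsson. 2022. "BR-SNIS: Bias Reduced Self-Normalized Importance Sampling". arXiv:2207.06364.

Daudel, K., and F. Roueff. 2024. "Learning with Importance Weighted Variational Inference". arXiv:2410.12035.

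Domke, J., and D. Sheldon. 2018. "Importance Weighting and Variational Inference". arXiv:1808.09034.

Feng, B., G. Liu, and K. Zhang. 2022. "Portfolio Risk Measurement via Stochastic Mesh with Average Weight". In *Proceedings of the 2022 Winter Simulation Conference*. IEEE.

Giles, M. B., and A.-L. Haji-Ali. 2019. "Multilevel Nested Simulation for Efficient Risk Estimation". *SIAM/ASA Journal on Uncertainty Quantification* 7(2):497–525.

Gordy, M. B., and S. Juneja. 2010. "Nested Simulation in Portfolio Risk Measurement". *Management Science* 56(10):1833–1848.

Hong, L. J., S. Juneja, and G. Liu. 2017. "Kernel Smoothing for Nested Estimation with Application to Portfolio Risk Measurement". *Operations Research* 65(3):657–673.

Ionides, E. L. 2008. "Truncated Importance Sampling". *Journal of Computational and Graphical Statistics* 17(2):295–311.

Liang, G., S. Lin, Z.-J. M. Shen, and K. Zhang. 2026. "Efficient Nested Simulation for Estimating the Conditional Value-at-Risk of a Conditional Expectation". arXiv:2612.06986.

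Marcinkiewicz, J., and A. Zygmund. 1937. "Sur les fonctions indépendantes". *Fundamenta Mathematicae* 29:60–90.

Tsybakov, A. B. 2004. "Optimal Aggregation of Classifiers in Statistical Learning". *The Annals of Statistics* 32(1):135–166.

Zhang, K., B. M. Feng, G. Liu, and S. Wang. 2022. "Sample Recycling for Nested Simulation with Application in Portfolio Risk Measurement". arXiv:2203.15929.

Zhang, K., G. Liu, and S. Wang. 2017. "Portfolio Risk Measurement via Stochastic Mesh". In *Proceedings of the 2017 Winter Simulation Conference*, 1796–1807. IEEE.
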